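# Nonnormal amplification in random balanced networks with several cell types

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network amplifies noise through its eigenvalues and through the feedforward couplings in the Schur triangle of its connectivity matrix. Hennequin, Vogels and Gerstner computed the second contribution for equally many excitatory and inhibitory neurons, assuming that the entries of the triangle are independent. Here we treat the true triangle, for any finite number of cell types. We assume exact balance, a fixed connection probability, and bounded weights that are i.i.d. before scaling by cell type and centering of the rows. The uniform Schur mode is placed last, and the others are ordered by eigenvalue modulus. We prove that the purely nonnormal amplification converges almost surely to an explicit average of Bessel functions over the eigenvalue density, for every spectral radius. The variance of each single neuron converges as well. At given spectral radius and connection probability, the earlier formula is the minimum over all balanced compositions, and we also find the sharp upper bound. Finally, we show that the block-averaged squared Schur couplings are inversely proportional to the eigenvalue density.

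## 1. Introduction

Recurrent connections can make the spontaneous activity of a cortical circuit fluctuate more strongly than its input. The simplest model of this effect is

$$d\mathbf x=(W-1)\,\mathbf x\,d\theta+\sqrt2\,d\mathbf b, \tag{1}$$

where $W$ is an $N\times N$ connectivity matrix, $\theta$ is time in units of the neuronal time constant, and $\mathbf b$ is a standard Wiener process. Unconnected neurons have variance one. If the dynamics are stable, the stationary covariance and the amplification are

$$\Sigma(W)=2\int_0^\infty e^{-2\theta}e^{\theta W}e^{\theta W^*}d\theta,\qquad A(W)=\frac1N\operatorname{Tr}\Sigma(W)-1. \tag{2}$$

Amplification can come from eigenvalues close to one, which slow the dynamics, or from nonnormality, which need not do so [2]. To isolate the second mechanism, Hennequin, Vogels and Gerstner [1] proposed to compute $A(T)$, where $T$ is the strictly triangular part of the Schur form of $W$. They obtained a power series for sparse balanced networks with two populations of equal size. Their derivation replaces $T$ by a matrix with independent entries, a step they support numerically. For unequal populations they observed that the couplings in $T$ are no longer homogeneous, and they relied on simulations.

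The full propagator $e^{\theta W}$ is by now well understood [3–5], including in balanced networks [6]. It is an analytic function of $W$, whereas $T$ depends on the invariant subspaces of $W$ inside the bulk of the spectrum. For complex Gaussian matrices with equal variances, the triangle does have independent entries [7], and its limit is the operator studied by Dykema and Haagerup [8]. Triangular forms of more general limiting operators were constructed by Śniady and Speicher [9] and in [10, 11]. These results do not determine $A(T)$ for a sparse network, for two reasons. The integral in Eq. 2 extends over all times, so a few exceptional directions could dominate it. In addition, a finite fraction of the amplification is carried by the single uniform ("DC") mode.

Here we resolve both difficulties by controlling the triangle in operator norm and along individual directions. For the ensemble and Schur ordering specified in Section 2, we prove the formula of [1] as an almost sure limit and extend it to any finite number of cell types (Theorem 3). This settles the case of unequal populations left open in [1].

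## 2. The network and its feedforward part

Consider finitely many cell types $a$, with fixed fractions $f_a>0$ summing to one and fixed real strengths $d_a\neq0$. We assume balance and define $R>0$ by

$$\sum_af_ad_a=0,\qquad \sum_af_ad_a^2=R^2. \tag{3}$$

The size $N$ runs through integers for which all $f_aN$ are integers. Let $D$ be the diagonal matrix in which $d_a$ occurs $f_aN$ times. Let $X$ have i.i.d. real entries drawn from a fixed bounded distribution with mean $\mu$ and variance one. With $v=(1,\dots,1)/\sqrt N$ and $\Pi=1-vv^*$, the connectivity is

$$W=N^{-1/2}XD\,\Pi. \tag{4}$$

The factor $\Pi$ subtracts the row averages, as in [1], so that $Wv=0$.

The ensemble of [1], with connection probability $p\in(0,1)$ and excitatory fraction $f$, is the case where $\sqrt{p(1-p)}\,X_{ij}$ is Bernoulli$(p)$ and

$$\mu^2=\frac p{1-p},\qquad d_E=R\sqrt{\frac{1-f}f},\qquad d_I=-R\sqrt{\frac f{1-f}}. \tag{5}$$

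A Schur form requires an ordering of the eigenvalues. We use the one that [1] specifies for unequal populations. Let $\phi_1,\dots,\phi_N$ be an orthonormal basis of $\mathbb C^N$ in which $W$ is lower triangular, with $\phi_N=v$ and with diagonal entries satisfying

$$|\lambda_1|\le\dots\le|\lambda_{N-1}|,\qquad\lambda_N=0.$$

Ties may be broken arbitrarily. The feedforward part of the network is

$$T=W-\sum_i\lambda_i\phi_i\phi_i^*,\qquad t_{ij}=\langle\phi_i,T\phi_j\rangle .$$

These assumptions hold throughout the paper. Almost sure statements are valid however the networks of different sizes are coupled.

It is convenient to work with adjoints. Put $G=N^{-1/2}(X-\mathbb EX)^{\mathsf T}$ and

$$Z=W^*|_{v^\perp}=\Pi DG|_{v^\perp},\qquad S=T^*|_{v^\perp}.$$

Then $Z$ is upper triangular in the basis $\phi_1,\dots,\phi_{N-1}$, and $S$ is its strictly upper triangular part. In particular $\|S\|\le2\|Z\|$. Almost surely $\|G\|\le3$ for large $N$ (Lemma 5), so these norms stay bounded.

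## 3. Structure of the Schur triangle

For $0\le t\le1$, define $r(t)\ge0$ by

$$\sum_a\frac{f_ad_a^2}{K_a}=1,\qquad K_a=(1-t)d_a^2+r(t)^2. \tag{6}$$

We have $r(0)=0$ and $r(1)=R$. Differentiating Eq. 6 gives

$$(r^2)'=\frac{\sum_af_ad_a^4/K_a^2}{\sum_af_ad_a^2/K_a^2}\in[\min_ad_a^2,\ \max_ad_a^2]. \tag{7}$$

Equation 6 is the known radial law for the eigenvalues [12–14]: the disk of radius $r(t)$ contains a fraction $t$ of them. The density $\rho$ per unit area therefore satisfies $(r^2)'=1/(\pi\rho(r))$.

For $0<t<1$, let $P_t$ be the orthogonal projection onto the span of those $\phi_i$ with $i<N$ and $|\lambda_i|\le r(t)$. Set $P_0=0$ and $P_1=1$ on $v^\perp$. Cutting the spectrum into $2^j$ annuli and keeping only the couplings between different annuli gives

$$S_j=\sum_{b=1}^{2^j}P_{(b-1)2^{-j}}\,Z\,\big(P_{b2^{-j}}-P_{(b-1)2^{-j}}\big). \tag{8}$$

Our first result says that the discarded couplings are weak in every direction.

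**Theorem 1.** *There is a constant $C$ such that, almost surely, for every $j$,*

$$\limsup_{N\to\infty}\|S-S_j\|\le C\,2^{-j/4}.$$

*For every $\epsilon>0$ there is a constant $C_\epsilon$ such that, almost surely for all large $N$,*

$$\|e^{\theta S}\|\le C_\epsilon e^{\epsilon\theta}\quad\text{for all }\theta\ge0. \tag{9}$$

The second result describes repeated passage through the triangle.

**Theorem 2.** *Fix integers $k,l\ge0$ and dyadic rationals $0\le s\le t\le1$. Let $\Xi_N$ be a deterministic set of at most $N^2$ unit vectors in $v^\perp$. Almost surely, uniformly in $\xi,\xi'\in\Xi_N$,*

$$\langle P_sS^kP_t\xi,\ P_sS^lP_t\xi'\rangle=\delta_{kl}\,\langle\xi,\xi'\rangle\int_0^s\frac{\big(r(t)^2-r(\sigma)^2\big)^k}{k!}\,d\sigma+o(1). \tag{10}$$

The theorems are proved in Appendices C and D.

They determine the variance profile of the triangle. Summing Eq. 10 with $k=l=0$ over the vectors $\Pi e_i$, where $e_i$ are the coordinate vectors, gives $\operatorname{rank}P_t=tN+o(N)$. With $k=l=1$ we then obtain, almost surely,

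$$\frac1N\sum_{j\le sN}\ \sum_{j<i<tN}|t_{ij}|^2\longrightarrow\int_0^s\!d\sigma\int_\sigma^t\frac{d\sigma'}{\pi\rho(r(\sigma'))}. \tag{11}$$

Since $\|S\|$ is bounded, adding or removing $\epsilon N$ rows or columns changes the left side by $O(\epsilon)$. Hence Eq. 11 holds for all $0\le s\le t\le1$. On average over macroscopic blocks, $N|t_{ij}|^2$ is thus $1/(\pi\rho)$, evaluated at the eigenvalue of the receiving mode $i$.

## 4. Amplification in networks with several cell types

Let $I_n$ denote the modified Bessel functions, and put

$$g(y)=e^{y/2}I_0(y/2)=\sum_{k\ge0}c_k\frac{y^k}{k!},\qquad c_k=4^{-k}\binom{2k}k. \tag{12}$$

**Theorem 3.** *For the networks of Section 2 and every $R>0$, almost surely $A(T)\to A_\infty$, where*

$$\boxed{\,A_\infty=\int_0^1\Big[g\big(R^2-r(t)^2\big)-1\Big]dt+\mu^2R^2\int_0^1g'\big(R^2-r(t)^2\big)\,dt.\,} \tag{13}$$

*Moreover, the variances of the individual neurons satisfy $\max_i|\Sigma(T)_{ii}-1-A_\infty|\to0$, and $\langle v,\Sigma(T)v\rangle/N$ converges to the second term of Eq. 13.*

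*Proof.* By Eq. 3, $Dv$ is orthogonal to $v$ and has norm $R$. By Eq. 4,

$$h:=N^{-1/2}T^*v=\mu Dv+N^{-1/2}\Pi DGv=\mu Dv+O(N^{-1/2}),$$

and $h\in v^\perp$. Writing $e_i=\Pi e_i+v/\sqrt N$, we get

$$e^{\theta T^*}e_i=e^{\theta S}\Pi e_i+\int_0^\theta e^{\theta'S}h\,d\theta'+\frac v{\sqrt N}. \tag{14}$$

Expand the exponentials and apply Theorem 2 with $s=t=1$. The series converge uniformly in $N$ for bounded $\theta$. The cross terms vanish in the limit because $\langle\Pi e_i,Dv\rangle=O(N^{-1/2})$. Uniformly in $i$ and in bounded $\theta$, therefore,

$$\|e^{\theta T^*}e_i\|^2\to\sum_{k\ge0}\left[\frac{\theta^{2k}}{(k!)^2}+\mu^2R^2\frac{\theta^{2k+2}}{((k+1)!)^2}\right]\int_0^1\frac{(R^2-r(t)^2)^k}{k!}\,dt .$$

By Eqs. 9 and 14, the left side is at most $Ce^\theta$ for all $\theta$ and all large $N$. We may therefore integrate the limit against $2e^{-2\theta}d\theta$. This replaces $\theta^{2k}/(k!)^2$ by $c_k$ and proves the claim about $\Sigma(T)_{ii}$. Averaging over $i$ gives the limit of $A(T)$. The last two terms of Eq. 14 equal $e^{\theta T^*}v/\sqrt N$, so the same calculation gives the DC term. ∎

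If all $|d_a|$ are equal, then $r(t)^2=R^2t$, and Eq. 13 becomes

$$A_{\min}=e^{R^2/2}\big[I_0(R^2/2)-I_1(R^2/2)\big]-1+\mu^2\big[g(R^2)-1\big]. \tag{15}$$

This is Eq. 17 of [1] in closed form. Indeed, the recursion for the coefficients $\beta_k$ in [1] says that $b(z)=\sum_k k!\,\beta_kR^{-2k}z^k$ satisfies $b=1+(1-\sqrt{1-z})\,b$. Hence $b=(1-z)^{-1/2}$ and $\beta_k=c_kR^{2k}/k!$.

**Corollary 4.** *Every balanced composition satisfies*

$$A_{\min}\le A_\infty<g(R^2)-1+\mu^2R^2g'(R^2). \tag{16}$$

*Equality holds on the left exactly when all $|d_a|$ are equal. The right side is the supremum over compositions with given $R$ and $\mu$.*

*Proof.* For $0<t<1$, the function $y\mapsto y/((1-t)y+r(t)^2)$ is strictly concave. Jensen's inequality in Eq. 6 gives $0<r(t)^2\le R^2t$, with equality exactly when all $d_a^2$ coincide. Both $g$ and $g'$ are strictly increasing on $[0,\infty)$, which gives Eq. 16. Section 5 shows that two populations with $f\to1$ approach the upper bound. ∎

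Thus heterogeneous strengths always increase nonnormal amplification, but only by a bounded amount. For $R\le1$ we have $A_\infty<0.754+1.090\,\mu^2$, whatever the cell types.

## 5. Unequal excitatory and inhibitory populations

For the ensemble of Eq. 5, put $u=1-t$ and $y=r(t)^2/R^2$. Clearing denominators in Eq. 6 gives

$$u+y=(u+y)^2+\beta uy,\qquad\beta=\frac{(2f-1)^2}{f(1-f)}. \tag{17}$$

The relevant root is

$$y=\psi(u)=\tfrac12\Big[1-(2+\beta)u+\sqrt{(1-(2+\beta)u)^2+4u(1-u)}\Big],$$

and Theorem 3 reads

$$A_\infty=\int_0^1\Big[g+\frac{pR^2}{1-p}\,g'\Big]\big(R^2(1-\psi(u))\big)\,du-1. \tag{18}$$

For $R=1$ and $p=0.1$, this is about $0.41$ at $f=0.5$ and $0.60$ at $f=0.8$. Equation 17 implies $\beta u\psi(u)\le1/4$. As $f\to1$, therefore, $\psi(u)\to0$ for every $u>0$, and $A_\infty$ tends to the upper bound in Eq. 16.

The simulations of [1] suggested that the variance profile of the triangle reproduces the eigenvalue density, whereas Eq. 11 involves its reciprocal. Both descriptions apply here because Eq. 17 is symmetric in $u$ and $y$, so that $\psi$ is its own inverse. We have $(r^2)'(t)=-R^2\psi'(1-t)$, and differentiating $1-t=\psi(r^2/R^2)$ gives $\pi R^2\rho(r)=-\psi'(r^2/R^2)$. Hence

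$$\frac{(r^2)'(t)}{R^2}=\pi R^2\rho\big(R\sqrt{1-t}\,\big). \tag{19}$$

This proves a corrected form of the empirical Eq. 19 of [1], in the block-averaged sense of Eq. 11. The argument of $\rho$ is $R\sqrt{1-i/N}$ in place of $R(1-\sqrt{i/N})$.

## 6. Discussion

The conclusion of [1] that stable random networks are weak nonnormal amplifiers holds for the true Schur triangle. At fixed $R$ and $p$, no choice of cell types can push the amplification past the bound in Eq. 16. The weight distribution enters only through its mean and variance, and all neurons have the same limiting variance, regardless of type.

We have used the complex Schur form. The real form also assigns to the diagonal blocks the coupling within each conjugate pair of eigenvalues. Each such coupling is an entry of $S-S_j$ for every $j$, and the pairs are disjoint. By Theorem 1, removing these couplings changes $S$ by $o(1)$ in norm, so the limits are the same.

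Our limits describe typical large networks. We do not prove convergence of the expectation of $A(T)$, which would also require control of rare networks. Nor do we treat other orderings of the Schur modes, connection probabilities that vanish with $N$, or the correlated reciprocal connections explored numerically in [1].

## Appendix A. An infinite-dimensional model of the network

We first construct an operator $Y$ whose triangular form can be computed exactly. Appendices B and C then compare $Z$ with $Y$.

Fix a deterministic unit vector $\xi\perp v$. Constants $c,C>0$ never depend on $N$ or $\xi$, and $N$ is assumed large. By the implicit function theorem, $r$ extends to an interval $[0,t_*]$ with $t_*>1$ on which Eqs. 6 and 7 hold and all $K_a>0$. Equation 6 also gives

$$r(t)^2\sum_af_a/K_a=t. \tag{A1}$$

### Construction

We use Voiculescu's Fock representation of free semicircular variables [15]. Let $\mathcal F$ be a countable direct sum of copies of the full Fock space over $\mathbb C^{N^2}$. Its creation operators $l_{ij}$ are isometries with mutually orthogonal ranges. Matrices act on the first factor of $\mathbb C^N\otimes\mathcal F$, and we put $\mathcal H=v^\perp\otimes\mathcal F$. With matrix units $e_{ij}$, define

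$$\ell_0=N^{-1/2}\sum e_{ij}\otimes l_{ij},\qquad m_0=N^{-1/2}\sum e_{ji}\otimes l_{ij}.$$

Replacing $\sqrt N G_{ij}$ by $l_{ij}+l_{ij}^*$ turns $G$ into $\ell_0+m_0^*$, and $Z$ into $Z_{\rm free}=\Pi D(\ell_0+m_0^*)|_{\mathcal H}$. For every matrix $M$,

$$\ell_0^*M\ell_0=m_0^*Mm_0=N^{-1}\operatorname{Tr}M,\qquad\ell_0^*Mm_0=M^{\mathsf T}/N .$$

Let $\pi_a$ be the coordinate projection onto cell type $a$, and let $\omega$ project onto the span of all $\pi_av$ and $\pi_a\xi$. Then $\omega$ has bounded rank, fixes $v$ and $\xi$, and commutes with $\Pi$ and every $\pi_a$.

The row operator $\Gamma_a=f_a^{-1/2}\pi_a(1-\omega)(\ell_0,\ m_0)$ satisfies $\Gamma_a^*\Gamma_a=1+O(1/N)$. Define

$$(\ell,\ m)=\sum_a\sqrt{f_a}\;\Gamma_a(\Gamma_a^*\Gamma_a)^{-1/2}.$$

Then $\ell-\ell_0$ and $m-m_0$ have norm $O(N^{-1/2})$. For every function $\varphi$ we have the exact relations

$$\ell^*\varphi(D)\ell=m^*\varphi(D)m=\sum_af_a\varphi(d_a),\qquad\ell^*\varphi(D)m=0,\qquad\omega\ell=\omega m=0. \tag{A2}$$

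Finally, put

$$Y=\Pi D(\ell+m^*)|_{\mathcal H},\qquad V=1-mm^*,\qquad F_t(u)=\|Vu\|^2-t\|u\|^2 .$$

We have $\|Y-Z_{\rm free}\|=O(N^{-1/2})$. The projection $V$ preserves $\mathcal H$ and satisfies $V\omega=\omega$.

### Monotonicity along orbits

**Lemma 1.** *There are numbers $\gamma_t>0$ such that, for $u\in\mathcal H$,*

$$F_t(Yu)\ge r(t)^2F_t(u)+\gamma_t\|\omega Yu\|^2\qquad(0<t\le t_*), \tag{A3}$$

$$F_{1-t}(Y^*u)\le r(t)^2F_{1-t}(u)\qquad(0<t<1). \tag{A4}$$

*Proof.* Write $r=r(t)$. For any $u\in\mathbb C^N\otimes\mathcal F$ and $w=(\ell+m^*)u$, expand the identity $\|w-\ell u\|^2=\|m^*u\|^2$. Using $2\operatorname{Re}\langle\ell^*w,u\rangle\le t\|u\|^2+t^{-1}\|\ell^*w\|^2$, we get

$$t^{-1}\|\ell^*w\|^2-\|w\|^2\ge(1-t)\|u\|^2-\|m^*u\|^2. \tag{A5}$$

Let $K=(1-t)D^2+r^2$. By Eqs. 6, A1 and A2, the operators $K^{-1/2}Dm$ and $rt^{-1/2}K^{-1/2}\ell$ are isometries with orthogonal ranges. For any vector $w'$, Bessel's inequality applied to $K^{1/2}w'$ gives

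$$(1-t)\|Dw'\|^2-\|m^*Dw'\|^2\ge r^2\big(t^{-1}\|\ell^*w'\|^2-\|w'\|^2\big). \tag{A6}$$

Now let $u\in\mathcal H$ and $w'=(1-\omega)w$. Then $Yu=Dw'+\omega Yu$ is an orthogonal sum, and Eqs. A5 and A6 yield

$$F_t(Yu)\ge r^2F_t(u)+r^2\|\omega w\|^2+(1-t)\|\omega Yu\|^2 .$$

Since $\|\omega Yu\|\le\|D\|\|\omega w\|$, Eq. A3 holds with $\gamma_t=1-t+r^2/\|D\|^2$. This is positive because all $K_a>0$.

Equations A5 and A6 remain true with $\ell$ and $m$ exchanged. With $w=(m+\ell^*)Du$, they give

$$t^{-1}\|m^*w\|^2-\|w\|^2\ge(1-t)\|Du\|^2-\|\ell^*Du\|^2\ge r^2\big(t^{-1}\|m^*u\|^2-\|u\|^2\big).$$

Replacing $w$ by $\Pi w=Y^*u$ can only increase the left side. Multiplying by $-t$ gives Eq. A4. ∎

Call a sequence $(u_k)$ a $+$orbit if $u_{k+1}=Yu_k$, and a $-$orbit if $u_k=Y^*u_{k+1}$. Put $r_+(s)=r(s)$ and $r_-(s)=1/r(1-s)$. Both functions are increasing. Along a $\pm$orbit, Lemma 1 gives

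$$F_s(u_{k+1})\ge r_\pm(s)^2F_s(u_k)\qquad(0<s<1). \tag{A7}$$

### Invariant subspaces

We define invariant subspaces by the growth of orbits, following Dykema and Haagerup (see [8, 9]). The use of the spectral projections of $Y^{*n}Y^n$ is taken from [10].

**Lemma 2.** *There is an increasing family of orthogonal projections $Q_t$ onto $Y$-invariant subspaces of $\mathcal H$, with $Q_t=0$ for $t\le0$ and $Q_t=1$ for $t\ge1$, such that*

$$VQ_tV=tV\qquad(0\le t\le1). \tag{A8}$$

*Put $Q_s^+=Q_s$ and $Q_s^-=1-Q_{1-s}$. For $0<s<1$, every $u_0\in\operatorname{ran}Q_s^\pm$ starts a $\pm$orbit with*

$$\|u_k\|^2\le(s'-s)^{-1}r_\pm(s')^{2k}\|u_0\|^2\qquad(s<s'<1). \tag{A9}$$

*Proof.* Let $\mathcal S_s^\pm$ be the linear space of initial vectors of $\pm$orbits with $\limsup\|u_k\|^{1/k}\le r_\pm(s)$. For such an orbit and $s'>s$, the sequence $r_\pm(s')^{-2k}F_{s'}(u_k)$ is nondecreasing and tends to zero. Letting $s'\downarrow s$ gives $F_s(u_k)\le0$. Therefore

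$$(s'-s)\|u_k\|^2\le-F_{s'}(u_k)\le-r_\pm(s')^{2k}F_{s'}(u_0),$$

which implies Eq. A9. Applied to differences of orbits, this bound shows that $\mathcal S_s^\pm$ is closed. Let $Q_t$ project onto $\mathcal S_t^+$.

We claim that every $u\perp\mathcal S_t^+$ lies in $\mathcal S^-_{1-t}$. For a finite $\pm$orbit $u_0,\dots,u_n$, Eq. A7 gives

$$(s'-s)\|u_k\|^2=F_s(u_k)-F_{s'}(u_k)\le r_\pm(s)^{2(k-n)}\|u_n\|^2+r_\pm(s')^{2k}\|u_0\|^2. \tag{A10}$$

Split $u=a^{(n)}+b^{(n)}$, where $a^{(n)}$ is the component in the spectral subspace of $Y^{*n}Y^n$ for $[0,r(t)^{2n}]$. Then $\|Y^na^{(n)}\|\le r(t)^n\|u\|$. The vector $b^{(n)}$ starts a $-$orbit of length $n$ that ends at $Y^n(Y^{*n}Y^n)^{-1}b^{(n)}$, the inverse being taken on the complementary spectral subspace. This endpoint has norm at most $r(t)^{-n}\|u\|$.

Apply Eq. A10 to these two orbits, with $s=t$ and $s=1-t$ respectively. Their $k$th terms have squared norm at most $2(s'-s)^{-1}r_\pm(s')^{2k}\|u\|^2$, uniformly in $n$. Weak limits along a diagonal subsequence give $u=a+b$ with $a\in\mathcal S_t^+$ and $b\in\mathcal S^-_{1-t}$. Since $\|a^{(n)}\|^2=\langle a^{(n)},u\rangle\to\langle a,u\rangle=0$, we have $u=b$. This proves the claim.

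Thus $F_t\le0$ on $\operatorname{ran}Q_t$, and $F_{1-t}\le0$ on its orthogonal complement. Equivalently, $VQ_tV\le tV$ and $V(1-Q_t)V\le(1-t)V$. The left sides add up to $V$, so both are equalities. ∎

**Lemma 3.** *Let $0\le s<t\le1$, $E=Q_t-Q_s$, $\Delta=t-s$ and $\kappa>0$.*

*(a) If $t+\kappa\le t_*$, then $\|EYE\|^2\le(1+\Delta/\kappa)\,r(t+\kappa)^2$.*

*(b) If $\kappa<s$ and $Q_sw=0$, then $r(s-\kappa)^2\|Ew\|^2\le(1+\Delta/\kappa)\|Y^*w\|^2$.*

*Proof.* For (a), take $u\in\operatorname{ran}E$, $w=Yu$ and $\sigma=t$. For (b), take $u=Y^*w$ and $\sigma=1-s$. In both cases Eq. A8 gives

$$\|Vw\|\le\sqrt\Delta\,\|Ew\|+\sqrt{\sigma-\Delta}\,\|(1-E)w\|.$$

By the Cauchy–Schwarz inequality,

$$\|Vw\|^2\le(\sigma+\kappa)\Big(\frac\Delta{\kappa+\Delta}\|Ew\|^2+\|(1-E)w\|^2\Big).$$

Hence $F_{\sigma+\kappa}(w)\le-(\sigma+\kappa)(1+\Delta/\kappa)^{-1}\|Ew\|^2$. Lemma 1 gives $F_{\sigma+\kappa}(w)\ge-(\sigma+\kappa)\,r_\pm(\sigma+\kappa)^2\|u\|^2$, with sign $+$ in (a) and $-$ in (b). Comparing the two bounds proves the lemma. ∎

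The equality case of Lemma 1 makes the triangular form computable.

**Lemma 4.** *There are operators $L_t$ on $V\mathcal H$, for $0\le t\le1$, such that*

$$YQ_t\zeta=Q_tL_t\zeta\quad(\zeta\in V\mathcal H),\qquad L_t^*L_s=r(\min(s,t))^2,\qquad\omega L_t=0 .$$

*Proof.* Put $L_0=0$ and $L_t=t^{-1}VYQ_t|_{V\mathcal H}$ for $t>0$. Let $u=Q_t\zeta$. Equation A8 gives $F_t(u)=0$, and invariance gives $F_t(Yu)\le0$. By Eq. A3, therefore, $F_t(Yu)=0$ and $\omega Yu=0$. The latter implies $\omega L_t=0$.

The quadratic form of the positive operator $Q_t(t-V)Q_t$ vanishes at $Yu$, so this operator annihilates $Yu$. This says that $Yu=Q_tL_t\zeta$.

Likewise, the positive operator $Y^*(V-s)Y-r(s)^2(V-s)$ annihilates $Q_s\zeta$. Pairing with $Q_t\zeta'$ gives

$$\langle(V-s)Q_sL_s\zeta,\ Q_tL_t\zeta'\rangle=r(s)^2\langle(V-s)Q_s\zeta,\ Q_t\zeta'\rangle .$$

For $0<s<t$, Eq. A8 turns this into

$$s(t-s)\langle L_s\zeta,L_t\zeta'\rangle=r(s)^2s(t-s)\langle\zeta,\zeta'\rangle .$$

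The case $s=t$ follows by continuity, since $\|(Q_t-Q_s)V\|^2=t-s$. ∎

## Appendix B. Embedding the network in the model

We use two published probabilistic results.

**Sharp matrix concentration** ([16, §2.3.2], building on [17]). Let $M=M_0+\sum_i\chi_iM_i$, where the $M_i$ are deterministic Hermitian $d\times d$ matrices. Suppose the $\chi_i$ are independent, real, centered and of variance one, with $\|\chi_iM_i\|\le b$. Let $M_{\rm free}$ be obtained by replacing the $\chi_i$ with free standard semicircular variables. Put $\sigma^2=\|\sum_{i\ge1} M_i^2\|$, and let $\nu^2$ be the norm of the covariance matrix of the entries of $M$. For every $h\ge0$, with probability at least $1-2de^{-h}$, each eigenvalue of $M$ lies within

$$C\big(\sqrt{\nu\sigma}\,(\log d)^{3/4}+\nu h^{1/2}+b^{1/3}\sigma^{2/3}h^{2/3}+bh\big) \tag{B1}$$

of the spectrum of $M_{\rm free}$. Here $C$ is universal.

**Least singular value** ([18, Theorem 2.1]). Let $X'$ be an $n\times n$ matrix with i.i.d. entries from a fixed law of finite nonzero variance. Given $a,a'>0$, there are $B,C$ such that

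$$\mathbb P\big(\|(X'+M)^{-1}\|\ge n^B\big)\le Cn^{-a}$$

for every deterministic $M$ with $\|M\|\le n^{a'}$.

The next lemma holds simultaneously for all small subspaces, so it applies to subspaces that depend on $W$. Its proof uses linearization in the manner of [19]. Put $\varepsilon=N^{-1/20}$.

**Lemma 5.** *With probability at least $1-\exp(-N^{1/100})$, we have $\|G\|\le3$, and every subspace $\mathcal E\subset v^\perp$ of dimension at most $N^{1/200}$ admits a linear isometry $J:\mathcal E\to\mathcal H$ such that*

$$\|JZu-YJu\|\le\varepsilon\|u\|\quad\text{whenever }u,Zu\in\mathcal E.$$

*The same $J$ has this property with $(Z,Y)$ replaced by $(Z^*,Y^*)$ or by $(\omega,\omega)$.*

*Proof.* The bound on $G$ follows from Eq. B1 applied to its Hermitian dilation, since $\|\ell_0+m_0^*\|\le2$.

Write $(Z_1,Z_2,Z_3)=(Z,Z^*,\omega|_{v^\perp})$. Let $n\le N^{1/200}$, and let $B_i$, $C_i$ and $H=H^*$ be $n\times n$ matrices of norm at most $2+3\|D\|$. On the maps $U:\mathbb C^n\to v^\perp$, with the Hilbert–Schmidt norm, define

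$$\mathcal LU=(Z_iUB_i-UC_i)_{i=1,2,3},\qquad M=\begin{pmatrix}H&\mathcal L^*\\ \mathcal L&-1\end{pmatrix},$$

where $H$ acts by $U\mapsto UH$. The free versions act on maps $\mathbb C^n\to\mathcal H$.

The random part of $M$ is a sum of four blocks, each a tensor product of $Z$ or $Z^*$ with a bounded $n\times n$ matrix. Thus $d\le4nN$, $\sigma\le C$, $\nu\le C\sqrt{n/N}$ and $b\le CN^{-1/2}$. For $h=N^{1/50}$, the quantity in Eq. B1 is $o(\eta)$, where $\eta=N^{-1/7}$. The coefficient matrices have a $1/N$-net of cardinality $\exp(O(N^{1/100}\log N))$. A union bound shows that, with the stated probability, every such $M$ has its spectrum within $\eta$ of that of $M_{\rm free}$.

Now let $\Phi:\mathbb C^n\to\mathcal E$ be unitary. Let $B_i$ project onto $\{y:Z_i\Phi y\in\mathcal E\}$, and put $C_i=\Phi^*Z_i\Phi B_i$. Then $\mathcal L\Phi=0$. For $\|H\|\le1$, the smallest eigenvalue $\lambda$ of $H+\mathcal L^*\mathcal L$ therefore lies in $[-1,\operatorname{Tr}H/n]$.

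With $H-\lambda$ in place of $H$, the matrix $M$ is singular. So there is a unit vector $(U,U')$ with $\|M_{\rm free}(U,U')\|\le2\eta$. The second row gives $\|U'-\mathcal L_{\rm free}U\|\le2\eta$, and hence $\|U\|\ge c$. The first row then gives $\|(H-\lambda+\mathcal L^*_{\rm free}\mathcal L_{\rm free})U\|\le C\eta$. After normalizing $U$ to Hilbert–Schmidt norm one,

$$\operatorname{Tr}\big[H(U^*U-1/n)\big]+\|\mathcal L_{\rm free}U\|^2\le C\eta. \tag{B2}$$

As $U$ ranges over unit vectors, the pairs $(U^*U,\|\mathcal L_{\rm free}U\|^2)$ form a bounded subset of a finite-dimensional space. This set is convex: $\mathcal F$ has infinite multiplicity, so weighted direct sums of maps $U$ are again such maps. By the minimax theorem, a single $U$ satisfies Eq. B2 for all $\|H\|\le1$, after enlarging $C$. For this $U$,

$$\|nU^*U-1\|\le Cn\eta,\qquad\|\mathcal L_{\rm free}\sqrt n\,U\|\le C\sqrt{n\eta}.$$

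Set $J=U(U^*U)^{-1/2}\Phi^*$. This isometry is within $Cn\eta$ of $\sqrt n\,U\Phi^*$ in operator norm. The lemma follows because $\sqrt{n\eta}+\|Y-Z_{\rm free}\|=o(\varepsilon)$. ∎

**Lemma 6.** *There is a constant $B$ such that, with probability at least $1-CN^{-10}$, we have $\|(Z-z)^{-1}\|\le N^B$ for all $|z|\le R+1$ at distance at least $2N^{-2}$ from the spectrum of $Z$.*

*Proof.* Define $\Gamma:\mathbb C^N\to\mathbb C^{N-1}$ by $(\Gamma u)_i=u_i-u_N$. Then $\Gamma\Pi=\Gamma$, $\|\Gamma\|^2=N$, and

$$(Z-z)^{-1}=\Gamma^{\mathsf T}\big[\Gamma(Z-z)\Gamma^{\mathsf T}\big]^{-1}\Gamma\quad\text{on }v^\perp .$$

Condition on the last row and column of $G$. For $|z|\le R+2$, the matrix in brackets equals $N^{-1/2}D'(X'+M)$. Here $D'$ and $X'$ are the leading $(N-1)\times(N-1)$ submatrices of $D$ and $\sqrt NG$, and $M$ is deterministic with norm $O(N^{3/2})$. The least singular value bound gives $B'$ such that $\|(Z-z)^{-1}\|>N^{B'}$ has probability at most $CN^{-20}$ for each such $z$. By Markov's inequality, with probability at least $1-CN^{-10}$, the set of these exceptional $z$ has area at most $N^{-10}$.

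Let $z$ be as in the statement. On the disk of radius $N^{-2}$ about $z$, the function $\log\|(Z-z')^{-1}\|$ is subharmonic. It is at most $CN\log N$ there, because $\|(Z-z')^{-1}\|\le\|Z-z'\|^{N-2}/|\det(Z-z')|$. Its mean over the disk, and hence its value at $z$, is at most $B'\log N+CN^{-5}\log N$. Take $B=B'+1$. ∎

By the Borel–Cantelli lemma, the conclusions of Lemmas 5 and 6 hold almost surely for all large $N$, simultaneously for polynomially many deterministic vectors $\xi$. The remaining arguments are deterministic consequences of these conclusions.

## Appendix C. Couplings between Schur modes of similar modulus

Let $\delta$ be the power of two in $(\frac12(\log N)^{-5},(\log N)^{-5}]$, and let $k_*=\lceil(\log N)^7\rceil$. Put $P_s^+=P_s$ and $P_s^-=1-P_{1-s}$.

For $0<s<1$, each $u\in\operatorname{ran}P_s^\pm$ has a natural orbit within that subspace. In the $+$ case it is $u_k=Z^ku$. In the $-$ case it is $u_k=(Z^*)^{-k}u$, where $Z^*$ is restricted to its invariant subspace $\operatorname{ran}P_s^-$, on which it is invertible.

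**Lemma 7.** *Let $0<s<1-\delta$, and let $u\in\operatorname{ran}P_s^\pm$ be a unit vector. Let $\mathcal E$ and $J$ be as in Lemma 5, with $u_0,\dots,u_{k_*}\in\mathcal E$. Then*

$$\|(1-Q^\pm_{s+\delta})Ju\|\le N^{-1/21},\qquad\|u_1\|\le(\log N)^C .$$

The first bound also holds trivially for $s=0$ and $s\ge1-\delta$, where no orbit is needed.

*Proof.* Every interval of length $5/N$ contains a radius at distance at least $2N^{-2}$ from all $|\lambda_i|$. Choose such a radius just above $r(s)$ in the $+$ case, and just below $r(1-s)$ in the $-$ case. For $k\ge1$, integration over the corresponding circle gives, respectively,

$$u_k=\frac1{2\pi i}\oint z^k(z-Z)^{-1}u\,dz,\qquad u_k=\frac1{2\pi i}\oint z^{-k}(Z^*-z)^{-1}u\,dz .$$

By Lemma 6 and Eq. 7,

$$\|u_k\|\le N^{B+1}r_\pm(s+\delta/5)^k. \tag{C1}$$

We improve the prefactor by a Carleman-type estimate with a slowly varying rate. For $0\le k\le k_*$, put

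$$\sigma=\frac\delta{5k_*},\qquad s_k=s+\frac{3\delta}5-k\sigma,\qquad w_k=\frac{Ju_k}{\prod_{j<k}r_\pm(s_j)}.$$

By Eq. 7, the rates $r_\pm(s_k)$ lie between $c\sqrt\delta$ and $C/\sqrt\delta$. Each exceeds $r_\pm(s+\delta/5)$ by a factor of at least $1+c\delta$. Equation C1 therefore gives $\|w_{k_*}\|\le N^{B+1}(1+c\delta)^{-k_*}\le1/N$.

By Lemma 5, the vectors $Ju_k$ satisfy the $\pm$orbit relation for $Y$ up to an error of norm at most $\varepsilon(\|u_k\|+\|u_{k+1}\|)$. Equation A7 then implies

$$F_{s_k}(w_{k+1})\ge F_{s_k}(w_k)-C\varepsilon\delta^{-1}\big(\|w_k\|^2+\|w_{k+1}\|^2\big).$$

Since $F_{s_{k+1}}(w)=F_{s_k}(w)+\sigma\|w\|^2$, summing over $k$ gives

$$\sigma\sum_{k=1}^{k_*}\|w_k\|^2\le\|w_0\|^2+\|w_{k_*}\|^2+C\varepsilon\delta^{-1}\sum_{k=0}^{k_*}\|w_k\|^2 .$$

As $\varepsilon/\delta=o(\sigma)$, it follows that $\|w_k\|^2\le C/\sigma$ for all $k$. This proves the bound on $u_1$.

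Let $y$ be a unit vector in the range of $1-Q^\pm_{s+\delta}=Q^\mp_{1-s-\delta}$. By Eq. A9 with $s'=1-s_0$, it starts a $\mp$orbit with $\|y_k\|\le C\delta^{-1/2}r_\pm(s_0)^{-k}$. Hence $\|u_k\|\|y_k\|\le C\delta^{-1/2}\|w_k\|$.

The inner product of exact orbits of opposite signs is constant in $k$. Here $\langle Ju_k,y_k\rangle$ changes at each step by at most

$$\varepsilon\big(\|u_k\|\|y_{k+1}\|+\|u_{k+1}\|\|y_k\|\big)\le\varepsilon(\log N)^C .$$

Thus $|\langle Ju,y\rangle|\le C\delta^{-1/2}/N+k_*\varepsilon(\log N)^C\le N^{-1/21}$. ∎

**Lemma 8.** *There is $\Delta_*>0$ with the following property. Suppose $0\le s<t\le1$ and $\delta\le\Delta=t-s\le\Delta_*$. Then every squared singular value of the compression $Z_E$ of $Z$ to the range of $E=P_t-P_s$ lies within $C\sqrt\Delta$ of $r(t)^2$.*

*Proof.* Put $E'=Q_{t+\delta}-Q_{s-\delta}$, which has width at most $3\Delta$, and $\kappa=\sqrt\Delta$. Let $u,y\in\operatorname{ran}E$ be unit vectors. We apply Lemma 5 to the span of the vectors that occur below and of the orbits that Lemma 7 requires for them. This span has dimension $O(k_*)$. Both $Ju$ and $Jy$ are then within $2N^{-1/21}$ of $\operatorname{ran}E'$, so

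$$|\langle y,Zu\rangle|\le\|E'YE'\|+CN^{-1/21}.$$

Lemma 3(a) and Eq. 7 give the upper bound.

The lower bound is trivial if $s\le2\kappa$, since then $r(t)^2\le C\sqrt\Delta$. Otherwise write $u=Z^*u_1$ with $P_su_1=0$. Since $Z^*$ preserves $\operatorname{ran}(1-P_t)$, we have $u=Z_E^*Eu_1$. So $Z_E^*$ is invertible, and $(Z_E^*)^{-1}u=Eu_1$.

Lemma 7 gives $\|u_1\|\le(\log N)^C$. Applying that lemma also to $u_1/\|u_1\|$, we find that $w=(1-Q_{s-\delta})Ju_1$ satisfies $\|w-Ju_1\|\le N^{-1/22}$ and $\|Y^*w\|\le1+CN^{-1/22}$. By Lemma 3(b),

$$|\langle y,u_1\rangle|\le\|E'w\|+CN^{-1/22}\le\frac{1+C\sqrt\Delta}{r(s-\delta-\kappa)}.$$

Taking the supremum over $u$ and $y$ bounds $\|Z_E^{-1}\|$. Equation 7 then gives the lower bound. ∎

*Proof of Theorem 1.* Suppose an upper triangular matrix has all its squared singular values in an interval of length $\eta$. The same is true of each diagonal block on consecutive indices. Indeed, such a block is a compression of the matrix, and its inverse is a compression of the inverse when the latter exists. Split the block as

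$$M=\begin{pmatrix}M_1&M_{12}\\0&M_2\end{pmatrix}.$$

Then $M_{12}^*M_{12}=(M^*M)_{22}-M_2^*M_2$, so $\|M_{12}\|^2\le\eta$.

The matrix $S_{j+1}-S_j$ is block diagonal, with one such corner in each annulus of level $j$. Lemma 8 gives $\|S_{j+1}-S_j\|\le C2^{-j/4}$ for $\delta\le2^{-j}\le\Delta_*$.

Within each annulus of the finest level $2^{-j}=\delta$, continue by bisecting the intervals of indices. This exhausts the strict triangle in $O(\log N)$ steps, each of which contributes a matrix of norm at most $C\delta^{1/4}$. Therefore

$$\|S-S_j\|\le C2^{-j/4}+C\delta^{1/4}\log N\le C2^{-j/4}+C(\log N)^{-1/4}.$$

For the finitely many $j$ with $2^{-j}>\Delta_*$, the claim follows from $\|S\|,\|S_j\|\le2\|Z\|$.

Now fix $j$ so that $\|S-S_j\|\le\epsilon/2$ for large $N$. The matrix $S-S_j$ is block diagonal, while $S_j$ is strictly block triangular with $2^j$ blocks. The Duhamel expansion of $e^{\theta S}$ in $S_j$ therefore terminates, and

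$$\|e^{\theta S}\|\le e^{\epsilon\theta/2}\sum_{k<2^j}\frac{(C\theta)^k}{k!}\le C_\epsilon e^{\epsilon\theta}.\qquad∎$$

## Appendix D. Moments of the Schur triangle

*Proof of Theorem 2.* By polarization, it suffices to treat $\xi=\xi'$ in a polynomially large family of unit vectors. All errors below are uniform in $\xi$.

Fix $j$ such that $s$ and $t$ belong to the grid $t_b=b2^{-j}$. Put

$$E_b=Q_{t_b}-Q_{t_{b-1}},\qquad Y_j=\sum_bQ_{t_{b-1}}YE_b .$$

Thus $Y_j$ is the model counterpart of Eq. 8.

**Comparison with the model.** Consider the finitely many vectors obtained from $\xi$ by words of a fixed bounded length in $Z$ and the $P_{t_b}$. Let $\mathcal E$ contain each such vector $u$, together with the orbits of $P_{t_b}u$ and $(1-P_{t_b})u$ that Lemma 7 requires. Its dimension is $O(k_*)$. Take $J$ from Lemma 5. Since $\omega\xi=\xi$, the vector $\tilde\xi=\omega J\xi\in V\mathcal H$ satisfies $J\xi=\tilde\xi+o(1)$.

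For each word vector $u$, let $\tilde u$ be the corresponding word in $Y$ and the $Q_{t_b}$, applied to $\tilde\xi$. By Lemma 4, $\tilde u=\sum_bE_b\zeta_b$ with bounded $\zeta_b\in V\mathcal H$. We show by induction on the length of the word that $Ju=\tilde u+o(1)$.

For the letter $Z$, the induction step is Lemma 5. For the letter $P_{t_b}$, put

$$y=JP_{t_b}u,\qquad y'=J(1-P_{t_b})u,\qquad E=Q_{t_b+\delta}-Q_{t_b-\delta}.$$

Lemma 7 gives $(1-Q_{t_b+\delta})y=o(1)$ and $Q_{t_b-\delta}y'=o(1)$. Since $y\perp y'$, it follows that $\langle Ey,Ey'\rangle=o(1)$. By Eq. A8, $\|E\tilde u\|=O(\sqrt\delta)$, so $Ey+Ey'=o(1)$. These two estimates give $Ey=o(1)$. Hence

$$y=Q_{t_b-\delta}(y+y')+o(1)=Q_{t_b}\tilde u+o(1),$$

which completes the induction. As $J$ is an isometry,

$$\langle P_sS_j^kP_t\xi,\ P_sS_j^lP_t\xi\rangle=\langle Q_sY_j^kQ_t\tilde\xi,\ Q_sY_j^lQ_t\tilde\xi\rangle+o(1). \tag{D1}$$

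**Calculation in the model.** Put $M_b=L_{t_b}-L_{t_{b-1}}$ and $\alpha_b=r(t_b)^2-r(t_{b-1})^2$. Lemma 4 gives

$$M_a^*M_b=\delta_{ab}\,\alpha_b,\qquad M_b^*\tilde\xi=0,\qquad Y_j\sum_bE_b\zeta_b=\sum_aE_a\sum_{b>a}M_b\zeta_b .$$

Iterating the last identity, we obtain

$$Q_sY_j^kQ_t\tilde\xi=\sum E_{b_0}M_{b_1}\cdots M_{b_k}\tilde\xi ,$$

where the sum runs over $1\le b_0<\dots<b_k\le t2^j$ with $b_0\le s2^j$.

By Eq. A8, $\langle E_a\zeta,E_b\zeta'\rangle=\delta_{ab}2^{-j}\langle\zeta,\zeta'\rangle$ for $\zeta,\zeta'\in V\mathcal H$. Terms with different index sequences, including sequences of different lengths, are therefore orthogonal. The right side of Eq. D1 equals

$$\delta_{kl}\,2^{-j}\sum\alpha_{b_1}\cdots\alpha_{b_k}+o(1),$$

with the same range of summation. As $j\to\infty$, this Riemann–Stieltjes sum converges to the integral in Eq. 10. By Theorem 1, replacing $S_j$ with $S$ changes the left side of Eq. D1 by $O(2^{-j/4})+o(1)$. Letting $N\to\infty$ and then $j\to\infty$ proves the theorem. ∎
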